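# Sharp convergence orders of the regularized penalty method for parabolic control problems with strictly attainable targets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Terminal control of a linear parabolic equation is considered, with a control acting in the whole domain and no control cost. The target is assumed to be reachable by a feasible control that uses only a fraction $\rho<1$ of the control bound, so the optimal control is not unique. Let the bound be imposed on $\|u(t)\|_{L_2}$, and let that control satisfy the convex state constraints strictly. Then the regularized penalty method, with non-vanishing regularization and tolerances $O(k^{-2})$, converges in norm like $k^{-\theta/(2-2\theta)}$ for every $0<\theta\le 1/2$ with $\Gamma(2-\theta)/\sqrt{\Gamma(2-2\theta)}>\rho$. For time-independent symmetric operators without state constraints, this gives the exact worst-case order over targets and starting points. The order is $1/2$ up to $\rho=\sqrt\pi/2$ and then decreases to zero. In the same setting the exact worst-case order of the objective values in Tikhonov regularization is found, and the proximal method is shown to improve on it. For pointwise bounds and time-independent symmetric operators an algebraic rate is proved, and an example shows that its order also degenerates as $\rho\to1$.

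**Keywords:** Proximal point methods, ill-posed parabolic control problems, error bounds, convergence rates, Tikhonov regularization.

## 1. Introduction

This paper studies how fast proximal regularization, combined with a penalty for the state equation, solves a parabolic terminal control problem without control cost. We treat a case in which the optimal control is far from unique: the target can be reached by a feasible control that uses only a fraction $\rho<1$ of the admissible bound.

The method is due to Kaplan, Tichatschke (1998). They proved weak convergence without strict convexity or a bang-bang property, and they preferred the method to Tikhonov regularization because its auxiliary problems remain stable. General theory gives no rate for the iterates, since proximal iterates need not even converge in norm (Güler, 1991).

For constrained problems, rates are known for Tikhonov regularization (Neubauer, 1988; Wachsmuth, Wachsmuth, 2011; von Daniels, 2018) and for Bregman iterations (Pörner, Wachsmuth, 2016). They require a source condition or a condition on the level sets of the adjoint state. Pörner and Wachsmuth report that they could not prove strong convergence of the proximal method under conditions suited to their setting. Among recent estimates, those of Haaf, Herzog (2026) use strong convexity, and those of Kwon (2026) concern the terminal problem without constraints.

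It is well known that a Hölder error bound yields a rate for proximal methods; see Luque (1984) and Bolte et al. (2017). The question is whether such a bound holds here, and with which exponent. For the constraint $\|u(t)\|_{L_2(\Omega)}\le1$ the answer is given by the function

$$\gamma(\beta)=\frac{\Gamma(2-\beta)}{\sqrt{\Gamma(2-2\beta)}},\qquad 0\le\beta<1. \tag{1}$$

If the control mentioned above satisfies the state constraints strictly, the error bound holds with every exponent $0<\theta\le1/2$ such that $\gamma(\theta)>\rho$ (Theorem 4.1). No source condition is needed.

For time-independent symmetric operators without state constraints this range is exact in the worst case, apart from the borderline $\gamma(\theta)=\rho$ (Theorem 4.2). Thus the unused part of the control bound determines the order of convergence, not only the constant, and the behaviour changes at $\rho=\gamma(1/2)=\sqrt\pi/2$. In the same setting we find the exact order of the objective values in Tikhonov regularization. For every $\rho$ there are targets for which $k$ proximal steps are better, by a power of $k$, than Tikhonov regularization with parameter $1/k$ (Theorem 4.3).

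For pointwise bounds on control and state, and time-independent symmetric operators, we obtain the exponent $c(1-\rho)$ (Theorem 4.4). For the one-dimensional heat equation, no exponent above $C\sqrt{1-\rho}$ is valid for all targets as $\rho\to1$ (Theorem 4.5).

The main tool is a sharp inequality for self-adjoint semigroups (Lemma 4.4), which appears to be new. It limits the growth of the adjoint state at the final time. Adjoint states that are only integrable there, and their relation to the smoothness of the target, were studied for norm and time optimal problems by Fattorini (2001, 2005). The idea of measuring a multiplier by the time integral of its adjoint state comes from that theory.

## 2. Formulation of the control problem

Let $\Omega\subset\mathbb R^n$ be a bounded domain of class $C^2$, and let $Q=\Omega\times]0,T[$. The norm and inner product of $H=L_2(\Omega)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$, and $U=L_2(0,T;H)$. The state $y_u$ solves

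$$\partial_ty+Ay=u\ \text{ in }Q,\qquad y|_{t=0}=0,\qquad y|_{\partial\Omega}=0. \tag{2}$$

Here $Ay=-\sum\partial_i(a_{ij}\partial_jy)+a_0y$ is uniformly elliptic, $a_{ij},a_0\in C^2(\bar Q)$ and $a_0\ge0$. The space $Y=\{y_u:u\in U\}$ carries the norm $\|y_u\|_Y=\|u\|_U$. We write $y_T$ for the final value of $y\in Y$, and $Su=(y_u)_T$.

**Problem (P):** minimize $J(u)=\|Su-y_d\|^2$ subject to $u\in U_{ad}$, $y_u\in G$.

The control bound is normalized to one. For $0<\rho<1$ we consider two sets of assumptions.

**(B$_\rho$)** $U_{ad}=\{u:\|u(t)\|\le1\text{ a.e.}\}$, and $G\subset Y$ is convex and closed. There is a control $\tilde u$ with $\|\tilde u(t)\|\le\rho$ a.e., $S\tilde u=y_d$ and $y_{\tilde u}\in\operatorname{int}G$.

**(C$_\rho$)** $U_{ad}=\{u:|u|\le1\text{ a.e.}\}$ and $G=\{y\in Y:y_-\le y\le y_+\}$, with constants $-\infty\le y_-<0<y_+\le\infty$. There is a control $\tilde u$ with $|\tilde u|\le\rho$ a.e., $S\tilde u=y_d$ and $y_{\tilde u}\in G$.

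In both cases the optimal value is zero. The set $U^*$ of optimal controls has infinite dimension, because small test functions supported near $t=0$ can be added to $y_{\tilde u}$. We put $d(u)=\operatorname{dist}_U(u,U^*)$.

Let $A_0$ be the self-adjoint Dirichlet operator with the coefficients $\frac12(a_{ij}+a_{ji})(x,T)$ and $a_0(x,T)$. Its eigenvalues are $0<\lambda_1\le\lambda_2\le\dots$, with orthonormal eigenfunctions $e_j$. By Weyl's law, $\lambda_{j+1}/\lambda_j\to1$. The notation $A=A_0$ means that the coefficients are symmetric and independent of time.

With $\psi=\Gamma'/\Gamma$ we have $-\gamma'(\beta)/\gamma(\beta)=\psi(2-\beta)-\psi(2-2\beta)$. Hence $\gamma$ decreases strictly from $1$ to $0$, and $\gamma(\beta)=\rho$ has a unique root $\beta(\rho)\in\,]0,1[$. Taylor expansion gives

$$\beta(\rho)\sim\sqrt{\frac{12(1-\rho)}{\pi^2-6}}\qquad(\rho\to1).$$

## 3. Regularized penalty method (RP-method)

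Put

$$J_r(y,u)=\|y_T-y_d\|^2+\frac1r\|\partial_ty+Ay-u\|_U^2. \tag{3}$$

**Method.** Choose $u^0\in U_{ad}$. For $k\ge1$ let

$$(\bar y^k,\bar u^k)=\arg\min\Big\{J_{r_k}(y,u)+\frac{\chi_k}2\|u-u^{k-1}\|_U^2:\ (y,u)\in G\times U_{ad}\Big\}, \tag{4}$$

and compute $(y^k,u^k)\in G\times U_{ad}$ within distance $\eta_k$ of this pair in $Y\times U$.

The functional in (4) is strongly convex (Kaplan, Tichatschke, 1998, Lemma 4.2). We assume throughout that

$$0<r_k\le1,\qquad0<\underline\chi\le\chi_k\le2,\qquad\eta_k=O(k^{-2}). \tag{5}$$

The multi-step scheme of Kaplan and Tichatschke takes the form (4) when its inner steps are numbered consecutively. Its stopping thresholds only decide when the parameters change, and they need no restriction here beyond (5).

## 4. Rate of convergence of the RP-method

From now on, functions of time are written in terms of the remaining time $s=T-t$. Positive constants $c,C$ may depend on the data, the exponents and the constants in (5), but not on the starting point. We put

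$$\kappa(\theta)=\frac{\theta}{2-2\theta}.$$

The first two lemmas reduce the question to an error bound. They adapt standard arguments (Luque, 1984; Bolte et al., 2017).

**LEMMA 4.1** *Assume (B$_\rho$) or (C$_\rho$), and suppose that for some $0<\theta\le1/2$*

$$d(u)\le C\,J_1(y,u)^{\theta/2}\qquad\text{for all }(y,u)\in G\times U_{ad}. \tag{6}$$

*Then the iterates converge to an optimal process $(y^\infty,u^\infty)$, and*

$$\|u^k-u^\infty\|_U+\|y^k-y^\infty\|_Y\le Ck^{-\kappa(\theta)}. \tag{7}$$

*If $G=Y$ and $\{r_k\}$ is non-increasing, then also*

$$J(u^k)\le Ck^{-1/(1-\theta)}. \tag{8}$$

**Proof** Let $F_k=J_{r_k}(\bar y^k,\bar u^k)$, $\bar d_k=d(\bar u^k)$ and $\kappa=\kappa(\theta)\le1/2$. By (4) and convexity, for all $(y,u)\in G\times U_{ad}$,

$$\|\bar u^k-u\|_U^2+\frac2{\chi_k}F_k\le\|u^{k-1}-u\|_U^2+\frac2{\chi_k}J_{r_k}(y,u). \tag{9}$$

Inserting optimal processes gives $\bar d_k^2+F_k\le d(u^{k-1})^2$. By (6), $F_k\ge c\bar d_k^{2/\theta}$. Since $\bar d_k$ is bounded, it follows that

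$$\bar d_k+c\,\bar d_k^{\,1+1/\kappa}\le\bar d_{k-1}+\eta_{k-1}\qquad(k\ge2).$$

For large $K$ the sequence $Kk^{-\kappa}$ satisfies the opposite inequality, so $\bar d_k\le Kk^{-\kappa}$ by induction.

Let $v$ be the projection of $u^k$ onto $U^*$. By (9), $\|u^j-v\|_U\le d(u^k)+\sum_{i>k}\eta_i\le Ck^{-\kappa}$ for $j\ge k$. This proves (7) for the controls. For the states use $\|\bar y^k-y_{\bar u^k}\|_Y^2\le F_k\le d(u^{k-1})^2$. Summation also gives $\sum_{j>k}F_j\le Ck^{-2\kappa}$.

Now let $G=Y$. Then $\min_yJ_r(y,u)=((I+rSS^*)^{-1}g,g)$ with $g=Su-y_d$. The norms defined by

$$|g|_r^2=(1+r\|S\|^2)\,((I+rSS^*)^{-1}g,g)$$

are non-decreasing in $r$ and satisfy $\|g\|\le|g|_r\le C\|g\|$. So $b_k=|S\bar u^k-y_d|_{r_k}$ obeys $b_k^2\le CF_k$ and, by (4), $b_k\le b_{k-1}+C\eta_{k-1}$. Therefore

$$b_k\le\min_{k/2<j\le k}b_j+C/k\le Ck^{-1/2-\kappa}.$$

Since $1+2\kappa=1/(1-\theta)$, (8) follows. □

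**LEMMA 4.2** *Let $G=Y$, $\eta_k\equiv0$ and $0<\theta<1$. Suppose that for all small $\varepsilon>0$ there is $u_\varepsilon\in U_{ad}$ with*

$$\|Su_\varepsilon-y_d\|\le C\varepsilon,\qquad d(u_\varepsilon)\ge c\,\varepsilon^\theta. \tag{10}$$

*Then (6) fails for every exponent greater than $\theta$, and for all large $k$*

$$\sup_{u^0\in U_{ad}}d(u^k)\ge c\,k^{-\kappa(\theta)}. \tag{11}$$

**Proof** The first claim is immediate. Start at $u^0=u_\varepsilon$ and insert $(y_{u^0},u^0)$ into (9). This gives $\|u^k-u^0\|_U^2\le Ck\varepsilon^2$, hence $d(u^k)\ge c\varepsilon^\theta-C\sqrt k\,\varepsilon$. Choose $\varepsilon^{1-\theta}$ as a small multiple of $k^{-1/2}$. □

The next two lemmas produce the function $\gamma$.

**LEMMA 4.3** *Let $\mu\ne0$ be a positive measure with finite support in $]0,\infty[$. Put $m_a(s)=\int\lambda^ae^{-s\lambda}d\mu(\lambda)$, and let a dot denote the derivative with respect to the index $a$. Then, for $0<\beta<1$,*

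$$\int_0^\infty\frac{m_\beta}{\sqrt{m_0}}\Big(\frac{\dot m_\beta}{m_\beta}-\frac{\dot m_0}{m_0}\Big)ds\le-\frac{\gamma'(\beta)}{\gamma(\beta)}\int_0^\infty\frac{m_\beta}{\sqrt{m_0}}\,ds. \tag{12}$$

**Proof** Put $b=1-\beta$ and, for $a<1$,

$$N_a(s)=\int_s^\infty(t-s)^{-a}m_1(t)\,dt=\Gamma(1-a)\,m_a(s).$$

Define

$$\Phi=\int_0^\infty N_\beta N_0^{-1/2}ds,\qquad \Psi=\int_0^\infty(\dot N_\beta N_0-N_\beta\dot N_0)N_0^{-3/2}ds.$$

Then (12) is equivalent to

$$\Psi\le c_\beta\Phi,\qquad c_\beta=\psi(1+b)-\psi(2b)-\psi(b)+\psi(1). \tag{13}$$

*Step 1: change of variable.* Let $x_0=m_0(0)^{-1/(2b)}$. Define $\phi$ by $m_0(\phi(x))=x^{-2b}$ for $x>x_0$, and $\phi=0$ on $]0,x_0]$. Then $0\le\phi'(x)\le C/x$. The substitution $t=\phi(x)$ turns $m_1(t)dt$ into $d\sigma(x)=2b\,x^{-2b-1}dx$. Moreover,

$$N_0(s)^{-j/2}=\int_{\{\phi(x)<s\}}jb\,x^{jb-1}dx\qquad(j=1,3),$$

$$\dot N_\beta N_0-N_\beta\dot N_0=\iint_{s<t_1<t_2}\big[(t_1-s)^{-\beta}-(t_2-s)^{-\beta}\big]\log\frac{t_2-s}{t_1-s}\;m_1(t_1)m_1(t_2)\,dt_1dt_2.$$

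Write

$$D_{xy}=\phi(y)-\phi(x),\qquad L(\tau)=\log(1+1/\tau),\qquad\Theta(\tau)=1+\tau^b-(1+\tau)^b.$$

We integrate over $s$ first, using $\tau=(t_1-s)/(t_2-t_1)$ in $\Psi$. This gives

$$\Phi=\iint_{x<y}D_{xy}^b\,x^{b-1}dx\,d\sigma(y),$$

$$\Psi=3\iiint_{x<y<z}\Big(D_{yz}^b\int_0^{D_{xy}/D_{yz}}\Theta'L\,d\tau\Big)x^{3b-1}dx\,d\sigma(y)\,d\sigma(z).$$

If $D_{yz}=0$, then $D_{xy}=0$ too, and the bracket is read as zero.

*Step 2: from three points to two.* We have $\Theta(0)=0$ and $\Theta'>0$, and $L$ decreases. So $\int_0^\tau\Theta'\,(L-L(\tau_0))$ is maximal at $\tau=\tau_0$. Put

$$h(\tau_0)=L(\tau_0)+\int_0^{\tau_0}\Theta'\,(L-L(\tau_0))\,d\tau.$$

The choice $\tau_0=(y-x)/(z-y)$ yields

$$D_{yz}^b\int_0^{D_{xy}/D_{yz}}\Theta'L\,d\tau\le\big(D_{xy}^b-D_{xz}^b\big)\log\frac{z-x}{y-x}+D_{yz}^b\,h\Big(\frac{y-x}{z-y}\Big), \tag{14}$$

with equality if $\phi$ is linear. Note that

$$\tau h'(\tau)=\tau L'(\tau)(1-\Theta(\tau))=-\frac{(1+\tau)^b-\tau^b}{1+\tau}\in\,]-1,0[.$$

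Insert (14) into $\Psi$. In each of the three terms call the two indices of $D$ again $x<y$, integrate over the remaining variable, and put $Z=x/(y-x)$. The first two terms combine to give the factor

$$\int_x^\infty\log\frac{z-x}{y-x}\,d\sigma(z)=x^{-2b}(c_*+\log Z),\qquad c_*=\int_1^\infty\log(z-1)\,d\sigma(z).$$

We obtain

$$\Psi\le\iint_{x<y}K\,D_{xy}^b\,x^{b-1}dx\,d\sigma(y),\qquad K=3c_*+3\log Z+6b\int_0^1h((1-t)Z)\,t^{3b-1}dt.$$

The bound on $\tau h'$ shows that $1<Z\,dK/dZ<3$. Thus $K$ is an increasing function of $\xi=x/y=Z/(1+Z)$. Substituting $x=\xi y$, we arrive at

$$\Phi=2b\int_0^1E\,\omega\,d\xi,\qquad \Psi\le2b\int_0^1KE\,\omega\,d\xi, \tag{15}$$

where

$$\omega(\xi)=\xi^{b-1}(1-\xi)^b,\qquad E(\xi)=\int_0^\infty\Big(\frac{\phi(y)-\phi(\xi y)}{(1-\xi)y}\Big)^b\frac{dy}y.$$

The difference quotient vanishes for $y\le x_0$ and is at most $C(1+|\log y|)/y$. So $E$ is bounded and continuous. Each of the three terms contributes $O(1+|\log Z|)$ to $K$, also when absolute values are taken. This justifies the changes in the order of integration.

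*Step 3: comparison of means.* For $\xi<\eta<1$, the difference quotient over $[\xi y,y]$ is a convex combination of those over $[\eta y,y]$ and $[\xi y,\eta y]$. Since $t^b$ is concave and $dy/y$ is invariant under dilations,

$$(1-\eta)\,[E(\xi)-E(\eta)]+(\eta-\xi)\,[E(\xi)-E(\xi/\eta)]\ge0.$$

Multiply by $\eta^{-3/2}$, integrate over $]\xi,1[$, and substitute $\eta\mapsto\xi/\eta$ in the second term. With $\omega_1(\eta)=(1-\eta)\eta^{-3/2}$ the result is

$$(1+\sqrt\xi\,)\int_\xi^1[E(\xi)-E(\eta)]\,\omega_1(\eta)\,d\eta\ge0.$$

For a positive weight $w$, let $M_w(\xi)=\int_\xi^1Ew\big/\int_\xi^1w$. We have shown that $M_{\omega_1}\le E$.

Whenever $M_w\le E$ on $]0,1[$, differentiation shows that $M_w$ is non-increasing. Then

$$\int_\xi^1Efw\le M_w(\xi)\int_\xi^1fw \tag{16}$$

for every non-decreasing $f$ on $[\xi,1[$ with $fw$ integrable. Indeed, such an $f$ is a constant plus a positive superposition of indicator functions of intervals $]\xi',1[$ with $\xi'\ge\xi$.

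The function $\omega/\omega_1=\xi^{b+1/2}(1-\xi)^{b-1}$ is increasing. So (16) gives $M_\omega\le M_{\omega_1}\le E$. Now apply (16) with $w=\omega$ and $f=K$, and let $\xi\to0$. By (15),

$$\Psi\le\bar K\,\Phi,\qquad\bar K=\int_0^1K\omega\,d\xi\Big/\int_0^1\omega\,d\xi.$$

*Step 4: the value of $\bar K$.* This number depends only on $\beta$. To evaluate it, repeat Steps 1 and 2 with $\phi(x)=x$, that is, with

$$m_a(s)=\frac{\Gamma(2b+a)}{\Gamma(2b)}\,s^{-2b-a}.$$

Every integrand in the formulas for $\Phi$ and $\Psi$ is now homogeneous of degree $-l$ in its $l$ positive variables. The integral of such a function over the section where one variable equals $1$ does not depend on which variable is chosen.

Replace each integral by this section integral. All of them converge absolutely, (14) is an equality, and (15) holds with equality and with $E$ replaced by $1$. Hence $\bar K$ is the quotient of the integrands of $\Psi$ and $\Phi$ at $s=1$. This quotient is $\dot N_\beta/N_\beta-\dot N_0/N_0=c_\beta$, which proves (13). □

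**LEMMA 4.4** *Let $0<\beta<1$, $0\ne\zeta\in H$ and $p(s)=e^{-sA_0}\zeta$. Then*

$$\int_0^\infty\frac{(A_0^\beta p,p)}{\|p\|}\,ds\ \ge\ \gamma(\beta)\int_0^\infty\|A_0^\beta p\|\,ds. \tag{17}$$

**Proof** By dominated convergence we may assume that $\zeta=\sum\zeta_je_j$ is a finite sum. Put

$$n_a(s)=\sum_j\lambda_j^{2\beta-a}\zeta_j^2e^{-s\lambda_j},\qquad g(a)=\int_0^\infty n_a\,n_{2a}^{-1/2}\,ds.$$

The two integrals in (17) are $g(\beta)/2$ and $g(0)/2$.

For $0<a\le\beta$ apply Lemma 4.3, with $a$ in place of $\beta$, to $\mu=\sum\lambda_j^{2\beta-2a}\zeta_j^2\delta_{\lambda_j}$. Then $m_0=n_{2a}$ and $m_a=n_a$, and the left side of (12) equals $-g'(a)$. So $g/\gamma$ is non-decreasing, and $g(\beta)\ge\gamma(\beta)g(0)$. □

### 4.1. The case of a bound on the norm of the control

In this subsection $U_{ad}$ is the set in (B$_\rho$). Write $S=S_0+R$, where

$$S_0u=\int_0^Te^{-sA_0}u(s)\,ds.$$

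If $A=A_0$, then $R=0$.

**LEMMA 4.5** *For $0\le\beta<1$ and $u\in U$,*

$$\|A_0^{11/10-\beta}Ru\|\le C\operatorname*{ess\,sup}_s s^\beta\|u(s)\|. \tag{18}$$

*If $0<\beta<1$ and $\|u(s)\|\le2$ a.e., then*

$$\|A_0^{1-\beta}Su\|\le C\|Su\|^\beta. \tag{19}$$

**Proof** Choose $1<l<\infty$ with $\beta<1/l<\beta+1/10$. The operators $-A(t)$ generate analytic semigroups on $H$. They have the common domain $D(A_0)=H^2(\Omega)\cap H_0^1(\Omega)$ and depend continuously on $t$. For such families the maximal regularity estimate

$$\|A_0y_u\|_{L_l(0,T;H)}\le C\|u\|_{L_l(0,T;H)}$$

holds (Prüss, Schnaubelt, 2001).

At time $T-s$ we have $A=A_0+B_1+B_2(s)$. Here $B_1$ is the first order operator, with $C^1$ coefficients, that comes from the antisymmetric part of $(a_{ij}(\cdot,T))$, and $\|B_2(s)y\|\le Cs\|A_0y\|$. Since $H^1(\Omega)\hookrightarrow H^{2/5}(\Omega)=D(A_0^{1/5})$ (Lions, Magenes, 1968), we have $\|A_0^{1/5}B_1y\|\le C\|A_0y\|$.

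Now $Ru=-S_0(B_1+B_2)y_u$. With $\vartheta=11/10-\beta$ this gives

$$\|A_0^\vartheta Ru\|\le C\int_0^T\big(1+s^{1/5-\vartheta}\big)\|A_0y_u(s)\|\,ds.$$

As $\vartheta-1/5<1-1/l$ and $\beta l<1$, Hölder's inequality yields (18).

Let $\|u(s)\|\le2$. Consider the spectral component of $Su$ for the interval $[2^i,2^{i+1}[$, $i\in\mathbb Z$. By the definition of $S_0$, and by (18) with $\beta=0$, its norm is at most $\min\{\|Su\|,C2^{-i}\}$. Multiplying by $2^{(i+1)(1-\beta)}$ and summing gives (19). □

**LEMMA 4.6** *Assume (B$_\rho$), and let $0<\beta<\beta(\rho)$. For $u\in U_{ad}$ and $\alpha>0$, let $v$ minimize $J(v)+\alpha\|v-u\|_U^2$ over $U_{ad}$. Put $\zeta=(y_d-Sv)/\alpha$ and $w=v-u$. Then*

$$\|A_0^{\beta-1}\zeta\|\le CW,\qquad W=\int_0^Ts^{-\beta}\|w(s)\|\,ds, \tag{20}$$

*with $C$ independent of $u$ and $\alpha$.*

**Proof** We may assume $\zeta\ne0$. With $f=S^*\zeta-w$, the optimality condition is

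$$(f,v'-v)_U\le0\qquad\text{for all }v'\in U_{ad}. \tag{21}$$

Hence $v(s)=f(s)/\|f(s)\|$ wherever $f(s)\ne0$. Put

$$p(s)=e^{-sA_0}\zeta,\qquad q=A_0^\beta p,\qquad N=\int_0^\infty\|q\|\,ds<\infty,\qquad\ell=\|A_0^{\beta-11/10}\zeta\|.$$

Since $A_0^{\beta-1}\zeta=\int_0^\infty q\,ds$, it suffices to prove $N\le CW$.

We first estimate the lower order quantity $\ell$. Pointwise, $(S^*\zeta,v)\ge\|S^*\zeta\|-2\|w\|$. Also $(S^*\zeta,\tilde u-v)_U=\alpha\|\zeta\|^2\ge0$. Therefore

$$(1-\rho)\int_0^T\|S^*\zeta\|\,ds\le2\int_0^T\|w\|\,ds\le CW.$$

Each $e_j$ is the final value of the state $(t/T)e_j$, whose control is bounded in $H$. So $|(\zeta,e_j)|\le C_jW$. Splitting the spectrum at $\lambda_j$, we get for every $j$

$$\ell\le\lambda_j^{-1/10}N+C_j'W. \tag{22}$$

By (19), $\zeta=S(\tilde u-v)/\alpha$ belongs to $D(A_0^\beta)$, and $(A_0^\beta\zeta,S(\tilde u-v))\ge0$. Using (18) with $\beta=0$ we find

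$$\int_0^T(q,v)\,ds\le\int_0^T(q,\tilde u)\,ds+C\ell\le\rho N+C\ell.$$

Moreover, $\int_T^\infty\|q\|\,ds\le C\ell$.

On $]0,T[$ we have $p=f+\hat w$ with $\hat w=w-R^*\zeta$. The dual form of (18) gives

$$\int_0^Ts^{-\beta}\|\hat w\|\,ds\le W+C\ell.$$

Since $f=\|f\|v$, we also have $\big\|p-\|p\|v\big\|\le2\min\{\|\hat w\|,\|p\|\}$. Lemma 4.4 now yields

$$(\gamma(\beta)-\rho)N\le C\ell+2\int_0^T\frac{\|q\|}{\|p\|}\min\{\|\hat w\|,\|p\|\}\,ds.$$

By interpolation, $\|q\|/\|p\|\le(\|A_0p\|/\|p\|)^\beta$. Let $K\ge1$. Where $\|A_0p\|/\|p\|\le K/s$, the last integrand is at most $K^\beta s^{-\beta}\|\hat w\|$. Elsewhere it is at most

$$(s/K)^{1-\beta}\|A_0p(s)\|\le CK^{\beta-1}\|q(s/2)\|.$$

Thus

$$(\gamma(\beta)-\rho)N\le CK^{\beta-1}N+CK^\beta(W+\ell).$$

Here $\gamma(\beta)>\rho$. Choose first $K$, and then $j$ in (22), so large that the terms with $N$ on the right can be absorbed. □

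**THEOREM 4.1** *Assume (B$_\rho$) and (5). Let $0<\theta\le1/2$ and $\gamma(\theta)>\rho$. Then the error bound (6) holds. For every starting point, the RP-method converges to an optimal process with the rate (7). If $G=Y$ and $\{r_k\}$ is non-increasing, then (8) holds as well.*

*In particular, for $\rho<\sqrt\pi/2$ the rates in (7) and (8) are $k^{-1/2}$ and $k^{-2}$.*

**Proof** Let $(y,u)\in G\times U_{ad}$ and $\varepsilon^2=J_1(y,u)$. Since $d$ is bounded on $U_{ad}$, we may assume $\varepsilon\le1$. We have $\|Su-y_d\|\le C\varepsilon$.

Take $v,w,\zeta$ from Lemma 4.6. By (21) with $v'=u$, and by (19) and (20),

$$\|w\|_U^2\le(\zeta,Sv-Su)\le(\zeta,y_d-Su)\le CW\varepsilon^\beta\qquad(0<\beta<\beta(\rho)).$$

If $\theta<1/2$, take $\beta=\theta$. Then $W\le C\|w\|_U$.

If $\theta=1/2$, take $1/2<\beta<\beta(\rho)$ and split the integral $W$ at $s=\|w\|_U^2$. Use $\|w(s)\|\le2$ on the first part and the Cauchy–Schwarz inequality on the second. This gives $W\le C\|w\|_U^{2-2\beta}$.

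In both cases $\|v-u\|_U\le C\varepsilon^\theta$, uniformly in $\alpha$. Also $J(v)\le\alpha\|\tilde u-u\|_U^2$. So a weak limit point $v_0\in U_{ad}$ for $\alpha\to0$ satisfies

$$Sv_0=y_d,\qquad\|v_0-u\|_U\le C\varepsilon^\theta.$$

The state constraint is restored by a convex combination, as in Robinson (1975). Let $G$ contain the closed ball of radius $\tau>0$ about $y_{\tilde u}$. Put $\delta=\|y_{v_0}-y\|_Y\le C\varepsilon^\theta$. If $\delta=0$, then $v_0\in U^*$. Otherwise let $\lambda=\delta/(\delta+\tau)$. The control $(1-\lambda)v_0+\lambda\tilde u$ has the state

$$(1-\lambda)y+\lambda\Big(y_{\tilde u}+\frac\tau\delta(y_{v_0}-y)\Big)\in G.$$

It is therefore optimal, and it lies within $C\varepsilon^\theta$ of $u$. This proves (6), and Lemma 4.1 gives the rest. □

We now construct targets that show the exponent to be exact.

**LEMMA 4.7** *Let $A=A_0$, $G=Y$ and $\beta(\rho)<\beta<1$. There are a target satisfying (B$_\rho$) and an optimal control $u^\dagger$ with the following two properties. For $0<\beta'<\beta$ and all $u\in U_{ad}$,*

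$$\|u^\dagger\|_U^2-\|u\|_U^2\le C\|Su-y_d\|^{\beta'}. \tag{23}$$

*For $\beta<\theta<1$ and all small $\varepsilon>0$ there is $u_\varepsilon\in U_{ad}$ with*

$$\|Su_\varepsilon-y_d\|\le C\varepsilon,\qquad\|u_\varepsilon\|_U^2\le\|u^\dagger\|_U^2-c\,\varepsilon^\theta. \tag{24}$$

**Proof** Let $b=1-\beta$, and define

$$\zeta_j=\Big(\frac1{\Gamma(2b)}\int_{2\lambda_j}^{2\lambda_{j+1}}x^{2b-1}dx\Big)^{1/2},\qquad p_j(s)=\zeta_je^{-s\lambda_j},\qquad p=\sum_jp_je_j.$$

Since $\lambda_{j+1}/\lambda_j\to1$, every sequence $f_j\sim(2\lambda_j)^a$ with $a\ge0$ satisfies

$$\sum_jf_j\,p_j(s)^2\sim\frac{\Gamma(2b+a)}{\Gamma(2b)}\,s^{-2b-a}\qquad(s\to0). \tag{25}$$

In particular, $\|p(s)\|\sim s^{-b}$. For $\nu>0$ put

$$g(s)=\min\{\nu,1/\|p(s)\|\},\qquad u^\dagger=gp,\qquad y_d=Su^\dagger.$$

*Verification of (B$_\rho$).* Let $a_j=\int_0^Te^{-2s\lambda_j}g\,ds$ and $c_j=\int_0^Te^{-2s\lambda_j}s\,ds$. The control

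$$\tilde u(s)=s\sum_j\frac{a_j}{c_j}\,p_j(s)e_j$$

reaches $y_d=\sum a_j\zeta_je_j$, and $\|\tilde u(s)\|$ is non-decreasing in $\nu$.

For $\nu=\infty$ we have $a_j/c_j\sim\Gamma(1+b)(2\lambda_j)^\beta$. Then (25) gives $\|\tilde u(s)\|\to\gamma(\beta)<\rho$ as $s\to0$. So $\|\tilde u(s)\|\le\rho$ on an interval $]0,s_1[$ that does not depend on $\nu$. On $[s_1,T]$ we have $\|\tilde u(s)\|\le C\nu$, because $a_j/c_j\le C\nu\lambda_j$. We fix $\nu$ so small that (B$_\rho$) holds.

*Proof of (23).* The vector $u^\dagger(s)$ is the projection of $\nu p(s)$ onto the unit ball, and $\|p\|$ is integrable. Hence

$$\|u^\dagger\|_U^2-\|u\|_U^2\le2(u^\dagger,u^\dagger-u)_U\le2\nu\int_0^T(p,u^\dagger-u)\,ds=2\nu\sum_j\zeta_j\,(y_d-Su,e_j).$$

Since $\sum\lambda_j^{2\beta'-2}\zeta_j^2<\infty$, (23) follows from (19).

*Proof of (24).* For a scalar function $f$ on $]0,T[$ define

$$\langle f\rangle_j=\frac1{a_j}\int_0^Te^{-2s\lambda_j}gf\,ds,\qquad(\Pi f)(s)=\frac{\sum_j\langle f\rangle_j\,p_j(s)^2}{\|p(s)\|^2}.$$

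The operator $\Pi$ is positive and preserves constants. Let $f_0(s)=s^{-\theta}$. From $g(s)\sim s^b$ and (25) we obtain

$$\Pi f_0\sim\Lambda(\theta)f_0\quad(s\to0),\qquad\Lambda(\theta)=\frac{\Gamma(1+b-\theta)\,\Gamma(2b+\theta)}{\Gamma(1+b)\,\Gamma(2b)}.$$

The function $\Lambda$ is strictly log-convex, and $\Lambda(0)=\Lambda(\beta)=1$. Thus $\Lambda(\theta)>1$, and $\Pi f_0-f_0\ge cf_0$ on some interval $]0,s_2[$ with $s_2<T$.

Put $f=(f_0-s_2^{-\theta})_+$. On $]0,s_2[$ we have $\Pi f-f\ge\Pi f_0-f_0$. On $[s_2,T]$ we have $f=0$, while $\Pi f$ is continuous and positive. So $\Pi f-f\ge cs^{-\theta}$ on all of $]0,T]$. Define

$$w(s)=g(s)\sum_j\big(f(s)-\langle f\rangle_j\big)p_j(s)e_j.$$

By construction and by (25),

$$\int_0^Te^{-sA_0}w\,ds=0,\qquad\|w(s)\|\le Cs^{-\theta},\qquad(w,u^\dagger)=\|u^\dagger\|^2(f-\Pi f)\le-cs^{-\theta}.$$

Let $u_\varepsilon=u^\dagger+\tau\varepsilon^\theta\,1_{\{s>\varepsilon\}}w$ with a small fixed $\tau>0$. For $s>\varepsilon$,

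$$\|u_\varepsilon(s)\|^2\le\|u^\dagger(s)\|^2-c\tau(\varepsilon/s)^\theta.$$

Furthermore, $\|Su_\varepsilon-y_d\|\le\tau\varepsilon^\theta\int_0^\varepsilon\|w\|\,ds\le C\varepsilon$. This proves (24). □

**THEOREM 4.2** *Let $A=A_0$, $G=Y$ and $0<\rho<1$, and let (5) hold with $\eta_k\equiv0$.*

*(i) For every target satisfying (B$_\rho$), the lower bound (11) holds with $\theta=1/2$.*

*(ii) For every $\theta\in\,]\beta(\rho),1[$ there is a target satisfying (B$_\rho$) for which (11) holds.*

*Consequently, the supremum of the exponents for which (6), or (7) uniformly in $u^0$, holds for all such targets is*

$$\theta(\rho)=\min\{\beta(\rho),1/2\}.$$

**Proof** By Lemma 4.2 it suffices to verify (10).

(i) For small $\varepsilon$ choose $j$ with $1/2\le\varepsilon\lambda_j\le1$, and put $u_\varepsilon=\tilde u+(1-\rho)1_{\{s<\varepsilon\}}e_j$. Then $\|Su_\varepsilon-y_d\|\le\varepsilon$. For every $v\in U^*$,

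$$c\varepsilon\le(Su_\varepsilon-y_d,e_j)=(u_\varepsilon-v,S^*e_j)_U\le(2\lambda_j)^{-1/2}\|u_\varepsilon-v\|_U.$$

So $d(u_\varepsilon)\ge c\sqrt\varepsilon$.

(ii) Apply Lemma 4.7 with $\beta(\rho)<\beta<\theta$. By (23), $u^\dagger$ has minimal norm in $U^*$. Hence (24) gives $d(u_\varepsilon)\ge\|u^\dagger\|_U-\|u_\varepsilon\|_U\ge c\varepsilon^\theta$.

The last statement follows by combining (i) and (ii) with Theorem 4.1. □

The same lemmas give the order of Tikhonov regularization. Let $v_\alpha$ minimize $J(v)+\alpha\|v\|_U^2$ over $U_{ad}$. As is usual in regularization theory, $k$ iteration steps are compared with the parameter $\alpha=1/k$.

**THEOREM 4.3** *Let $G=Y$ and $0<\rho<1$.*

*(i) Under (B$_\rho$), $J(v_\alpha)\le C\alpha^{2/(2-\beta)}$ for every $0<\beta<\beta(\rho)$.*

*(ii) If $A=A_0$ and $a>2/(2-\beta(\rho))$, there is a target satisfying (B$_\rho$) such that $J(v_\alpha)\ge c\,\alpha^a$ for all small $\alpha$.*

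*(iii) If $A=A_0$, there are a target satisfying (B$_\rho$) and a number $\delta>0$ with the following property. Under (5) with non-increasing $\{r_k\}$, for every starting point and all large $k$,*

$$J(u^k)\le Ck^{-\delta}J(v_{1/k}).$$

**Proof** (i) Apply Lemma 4.6 with $u=0$, so that $W\le C$. By (19) and (20),

$$J(v_\alpha)=\alpha(\zeta,y_d-Sv_\alpha)\le C\alpha J(v_\alpha)^{\beta/2}.$$

(ii) Use the target of Lemma 4.7. Compare $v_\alpha$ with $u_\varepsilon$, where $\varepsilon^{2-\theta}$ is a small multiple of $\alpha$. By (24),

$$\|v_\alpha\|_U^2\le\|u^\dagger\|_U^2-c\varepsilon^\theta+C\varepsilon^2/\alpha\le\|u^\dagger\|_U^2-c\,\alpha^{\theta/(2-\theta)}.$$

Then (23) gives $J(v_\alpha)\ge c\,\alpha^{2\theta/(\beta'(2-\theta))}$. This exponent is below $a$ when $\beta'$, $\beta$ and $\theta$ are close to $\beta(\rho)$.

(iii) For every $\rho\in\,]0,1[$ we have $2/(2-\beta(\rho))<1/(1-\theta(\rho))$. Combine (ii) with Theorem 4.1. □

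**REMARK 4.1** *The constant in (17) is best possible. With a larger one, Lemma 4.6 would hold for some $\rho>\gamma(\beta)$. Then the estimate in Theorem 4.3 (i) would contradict part (ii).*

### 4.2. The case of pointwise bounds

Now let $A=A_0$, and let the constraints be those in (C$_\rho$). No interior point of $G$ is required. The semigroup $e^{-\tau A}$ is positive and contractive on $L_\infty(\Omega)$. The Gaussian bounds for its kernel and for the time derivative of the kernel (see Ouhabaz, 2005) give

$$\|e^{-\tau A}g\|_\infty\le C\tau^{-n/4}\|g\|,\qquad\|Ae^{-\tau A}g\|_\infty\le C\tau^{-1}\|g\|_\infty. \tag{26}$$

**LEMMA 4.8** *Let $|w|\le2$ and $z=y_w$. There is $C_1\ge3$, depending only on $A$ and $\Omega$, such that for $0<s\le T$ and $\tau>0$*

$$\|z(s)\|_\infty\le C_1\big(s+\|Sw\|_\infty\big),\qquad\|(I-e^{-\tau A})z(s)\|_\infty\le C\sqrt\tau. \tag{27}$$

**Proof** By (26), the operator $(I-e^{-\tau A})^ie^{-tA}$ has norm at most $C\min\{1,\tau/t\}^i$ on $L_\infty(\Omega)$, for $i=1,2$. Insert this into Duhamel's formula. For $i=1$ we get the second estimate. For $i=2$ and $\tau=s$ we get $\|(I-e^{-sA})^2z(s)\|_\infty\le Cs$.

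Duhamel's formula also gives $\|e^{-sA}z(s)-Sw\|_\infty\le2s$. The first estimate now follows from the identity

$$I=(I-e^{-sA})^2+(2I-e^{-sA})e^{-sA}.\qquad\square$$

**THEOREM 4.4** *Assume $A=A_0$, (C$_\rho$) and (5). Then (6), and hence the conclusions of Lemma 4.1, hold with*

$$\theta=\frac{2(1-\rho)}{(n+2)C_1}.$$

**Proof** Let $(y,u)\in G\times U_{ad}$. We may assume $0<\varepsilon^2=J_1(y,u)\le1$. Put $\delta=\varepsilon^{2/(n+2)}$ and $\tau=\delta^2$. At every time, $\|y_u-y\|\le C\varepsilon$ and

$$y_u=e^{-\tau A}y+e^{-\tau A}(y_u-y)+(I-e^{-\tau A})y_u.$$

The first term has values in $[y_-,y_+]$. By (26) and (27), the other two are bounded by $C\delta$. Splitting $S(u-\tilde u)$ in the same way gives $\|Su-y_d\|_\infty\le C\delta$.

Since $y_-<0<y_+$, the control $u'=u/(1+C\delta)$ is feasible for a suitable $C$. It satisfies $\|Su'-y_d\|_\infty\le h$, where $h$ is a fixed multiple of $\delta$. Put

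$$z=y_{u'}-y_{\tilde u},\qquad a=\frac{1-\rho}{C_1}<\frac12,\qquad\lambda(s)=\Big(\frac h{s+h}\Big)^a.$$

The state $(1-\lambda)y_{u'}+\lambda y_{\tilde u}$ belongs to $G$. Its final value is $y_d$, because $\lambda(0)=1$. Its control is

$$u^*=(1-\lambda)u'+\lambda\tilde u+\lambda'(s)z.$$

By (27), $|\lambda'z|\le aC_1\lambda=(1-\rho)\lambda$. Hence $|u^*|\le1$ and $u^*\in U^*$. Finally,

$$\|u^*-u\|_U\le C\delta+C\|\lambda\|_{L_2(0,T)}\le C\delta^a=C\varepsilon^\theta.\qquad\square$$

Here too the dependence of the exponent on $\rho$ cannot be removed.

**THEOREM 4.5** *Let $\Omega=\,]0,1[$, $A=-\partial_x^2$ and $G=Y$, and let (5) hold with $\eta_k\equiv0$. There is an absolute constant $c_0>0$ with the following property. For every $0<\theta\le1/4$ there is a target satisfying (C$_\rho$) with $\rho=1-c_0\theta^2$ for which (10) and (11) hold.*

**Proof** *Step 1: self-similar profiles.* Let $\mathcal L=-\partial_\xi^2+\frac\xi2\partial_\xi$, which is symmetric with the weight $e^{-\xi^2/4}$. For $0\le a\le1/4$ put

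$$V_a(\xi)=\xi\,{}_1F_1\big(a-\tfrac12;\tfrac32;\tfrac{\xi^2}4\big),\qquad P_a=e^{-\xi^2/4}V_a.$$

Then $\mathcal LV_a=(1-a)V_a$, $V_a(0)=0$ and $V_a'(0)=1$. The asymptotics of Kummer's function give $P_a=O(\xi^{2a-3})$ and $P_a'=O(\xi^{2a-4})$ as $\xi\to\infty$.

All coefficients of this hypergeometric series except the first are negative. So $V_a$ has exactly one positive zero $\xi_a$, and it is simple. Differentiating the equation with respect to $a$ and applying Green's formula on $]0,\xi_a[$ gives

$$\frac{d\xi_a}{da}=\frac{\int_0^{\xi_a}V_aP_a\,d\xi}{V_a'(\xi_a)^2e^{-\xi_a^2/4}}>0.$$

Let $\beta=\theta/2$. For $a\in\{0,\theta\}$ let $I_a$ be the interval between $\xi_a$ and $\xi_\beta$. This is the set where $V_aV_\beta<0$. Define

$$K_a=\frac{\int_{]0,\infty[\setminus I_a}|P_a|}{\int_{I_a}|P_a|},\qquad W_a=\begin{cases}-K_a\operatorname{sign}V_\beta&\text{on }I_a,\\-\operatorname{sign}V_\beta&\text{elsewhere.}\end{cases}$$

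Then $\int_0^\infty W_aP_a\,d\xi=0$. Since $|I_0|\ge c\beta$ and the zero $\xi_0$ is simple, $c\le K_0\le C\beta^{-2}$ with absolute constants.

Let $Z_a$ be the solution of $\mathcal LZ_a-(1-a)Z_a=W_a$ that equals $-1/(1-a)$ to the right of $I_a$. Green's formula on $]0,\infty[$ gives

$$Z_a(0)=-\int_0^\infty W_aP_a\,d\xi=0,\qquad\beta\int_0^\infty Z_\theta P_\beta\,d\xi=\int_0^\infty W_\theta P_\beta\,d\xi<0. \tag{28}$$

*Step 2: the target.* The function $p=s^{\beta-3/2}P_\beta(x/\sqrt s)$ solves $p_s=p_{xx}$ and vanishes at $x=0$. It satisfies $\|p(s)\|_{L_1(\Omega)}\le Cs^{\beta-1}$.

Let $0<s_0<\min\{1,T/2\}$, to be fixed below, and put $Q_0=\{x<1/2,\ s<s_0\}$. Let $u^\dagger=\operatorname{sign}p$ on $Q_0$ and $u^\dagger=0$ elsewhere, and set $y_d=Su^\dagger$.

Fix a smooth function $0\le\varphi\le1$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty[$. For $a\in\{0,\theta\}$ the function

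$$z_a=\varphi(2x)\,\varphi(s/s_0)\,s^{1-a}Z_a(x/\sqrt s)$$

belongs to $Y$ and has final value zero. Its control $w_a=-\partial_sz_a-\partial_x^2z_a$ equals $s^{-a}W_a(x/\sqrt s)$ on $Q_0$, so its sign there is opposite to that of $u^\dagger$. Everywhere $|w_\theta|\le Cs^{-\theta}$, and $|w_0|\le C_2\beta^{-2}$ with an absolute constant $C_2$.

Hence $\tilde u=u^\dagger+\beta^2w_0/(2C_2)$ reaches $y_d$ and satisfies $|\tilde u|\le1-c_0\theta^2$. For a small fixed $\tau>0$ the controls

$$u_\varepsilon=u^\dagger+\tau\varepsilon^\theta\,1_{\{s>\varepsilon\}}w_\theta$$

are admissible, and $\|Su_\varepsilon-y_d\|\le C\varepsilon$ as in Lemma 4.7.

*Step 3: the distance to $U^*$.* Let $\varphi_1(x)=\varphi(4x)$. For $w\in U$ with state $z=y_w$ define

$$\ell(w)=-\big(\varphi_1p(s_0),z(s_0)\big)-\int_0^{s_0}\big(2\varphi_1'p_x+\varphi_1''p,\,z\big)\,ds.$$

Since $p$ and $p_x$ are bounded for $1/4\le x\le1/2$ and $s\le1$, the functional $\ell$ is continuous on $U$. Integration by parts gives

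$$\ell(w)=\lim_{s\to0}\Big[\int_s^{s_0}(\varphi_1p,w)\,ds'-\big(\varphi_1p(s),z(s)\big)\Big].$$

Let $v\in U^*$ and $w=v-u^\dagger$. Then $pw\le0$ on $Q_0$. By (27), the last term is $O(s^\beta)$. So $\ell(v-u^\dagger)\le0$.

On the other hand, as $s_0\to0$,

$$\ell(w_\theta)=-s_0^{-\beta}\Big(\int_0^\infty Z_\theta P_\beta\,d\xi+o(1)\Big)+O(1).$$

By (28) we can fix $s_0$ so that $\ell(w_\theta)>0$. Since $1_{\{s>\varepsilon\}}w_\theta\to w_\theta$ in $U$, we obtain for small $\varepsilon$ and all $v\in U^*$

$$\ell(u_\varepsilon-v)\ge\ell(u_\varepsilon-u^\dagger)\ge c\,\varepsilon^\theta.$$

This proves (10), and Lemma 4.2 gives (11). □

**REMARK 4.2** *The lower bound (11) is a worst-case statement: the target is fixed, but the starting point may depend on $k$. The following questions are not settled here:*

- *whether (6) holds at the borderline $\theta=\beta(\rho)$ when $\rho\ge\sqrt\pi/2$;*
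- *the exact exponent for pointwise bounds, which in the setting of Theorem 4.5 lies between $c(1-\rho)$ and $C\sqrt{1-\rho}$ as $\rho\to1$;*
- *which optimal control is selected, as asked by Kaplan, Tichatschke (1998).*
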